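# The Information Cost of Calibrated Fusion in Multi-View State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuse2Control (F2C) trains one Gaussian encoder per view to predict a latent state that is itself defined by multiplying those encoders. It handles missing views by leaving factors out. We ask whether this circular design can be calibrated, and how much information the latent state must carry to come close. We show that a view's encoder and the fusion of the remaining encoders are never both calibrated. For a $d$-dimensional state, the least mutual information at which every subset of views can be calibrated to KL error $\epsilon$ is

$$\tfrac d2\log\log\log\log(1/\epsilon)+O(1).$$

If only the individual encoders must be calibrated, exact solutions exist if and only if there are at least three of them, and we find the sharp moment threshold for such solutions. We also determine, up to an additive constant, the information needed to approach the ceiling of the F2C objective and the information needed when variances are bounded.

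## 1. Introduction

An agent with several sensors has to estimate its state even when some of them fail. F2C (Hwang et al., 2023) does this with two ingredients. The latent state is drawn from the inverse-variance weighted (IVW) fusion of Gaussian encoders, one for each view and one for the transition model. Each encoder is in turn trained, through a Conditional Variational Information Bottleneck (CVIB), to match the conditional law of that state given its own input. At test time, the encoders of missing views are dropped from the fusion.

The encoders thus define the very distribution whose conditionals they are asked to be, and it is not clear that this fixed-point problem has a solution. Multiplying posteriors is known to count the prior repeatedly when the views are conditionally independent. That observation does not settle the question: here the views may be arbitrarily dependent, the latent prior is learned, and the variances depend on the input.

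In this paper, we determine when solutions exist and what approximate solutions cost. The cost is the *rate*, the mutual information between the inputs and the latent state. Table 1 lists the answers for $n\ge2$ encoders. The lower bounds hold for all data distributions and all networks, and each is matched by a construction.

| Requirement | Least rate, up to $O(1)$ | Theorem |
|---|---|---|
| Every subset of views calibrated within $\epsilon$ | $\frac d2\log\log\log\log\frac1\epsilon$ | 1 |
| Mean CVIB slack at most $\epsilon$, $n=2$ | $\frac d2\log\log\log\log\frac1\epsilon$ | 1 |
| Mean CVIB slack at most $\epsilon$, $n\ge3$ | bounded, even at $\epsilon=0$ | 2 |
| Objective within $\epsilon$ of its ceiling | $\frac d2\log\log\frac1\epsilon$ | 3 |
| Mean CVIB slack at most $\epsilon$, variances in a fixed range | $\frac d2\log\frac1\epsilon$ | 4 |

*Table 1. The information cost of calibration.*

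## 2. Related Work

**Products of experts in multi-view learning** Wu & Goodman (2018) used products of experts (Hinton, 2002) to accommodate missing modalities. Hwang et al. (2021) combined IVW fusion with CVIBs, and Hwang et al. (2023) extended the combination to state space models. The latter paper identifies the slack of each CVIB with a calibration error, but does not examine whether the slacks can vanish together.

**Fusion with a shared prior** For conditionally independent data, the joint posterior is the product of the local posteriors divided by a power of the prior (Tresp, 2000; Koliander et al., 2022). Wu et al. (2022) study the divergence caused by omitting this correction, as a function of the number of agents and the strength of the prior. This is the closest quantitative work we know. We optimize over all joint laws, including those without conditional independence.

**Coherent pooling** Dawid et al. (1995) asked which joint laws make a pooling formula agree with conditioning when every expert is calibrated. They studied linear, harmonic and logarithmic pools for a binary event, and our existence question is a continuous version of theirs. Nontrivial linear pools of calibrated forecasts are uncalibrated (Ranjan & Gneiting, 2010; see also Wroński & Gyenis, 2024). Satopää (2017) showed that a pool lying strictly between the extreme point forecasts can be the conditional mean only if the information sets are uncountable. These results neither decide the case of Gaussian forecasts with input-dependent variances nor give a rate.

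**Improper priors** IVW is exact for independent Gaussian measurements under a flat prior. Improper posteriors can be inconsistent with every proper prior (Dawid et al., 1973), yet can sometimes be approached in expected KL divergence (Berger et al., 2009; Druilhet & Saint Loubert Bié, 2026). This literature fixes the likelihood and varies the prior. The familiar device of widening a Gaussian prior gives the last row of Table 1. The other rows require designing the variances as well.

## 3. Background

**Fusion systems** Fix one timestep of F2C with $V\ge1$ views. Put $n=V+1$ and $[n]=\{0,\dots,V\}$, and write

$$X_0=\langle\hat S_{t-1},A_{t-1}\rangle,\qquad X_v=O_t^v\quad(v\ge1),\qquad Z=\hat S_t.$$

In general, a *system* consists of random inputs $X=(X_v)_{v\in[n]}$ in standard Borel spaces and measurable encoders $r_v(\cdot|x_v)=\mathcal N(\mu_v,\operatorname{diag}\sigma_v^2)$ on $\mathbb R^d$. Both $\mu_v$ and $\sigma_v\in(0,\infty)^d$ may depend on $x_v$. For nonempty $S\subseteq[n]$, let

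$$r_S(z|x_S)\propto\prod_{v\in S}r_v(z|x_v).$$

The latent state is drawn as $Z|X\sim r_{[n]}=\mathcal N(\mu,\operatorname{diag}\sigma^2)$. This is IVW fusion:

$$\sigma_j^{-2}=\sum_v\sigma_{v,j}^{-2},\qquad \mu_j=\sigma_j^2\sum_v\mu_{v,j}\sigma_{v,j}^{-2}.\tag{1}$$

We write $P$ for the law of $(X,Z)$ and $p$ for the marginal and conditional densities of $Z$.

Every system occurs at each step $t\ge1$ of some multi-view POMDP. Draw the actions i.i.d. from the law of $X_0$, and draw the next state from the law of $(X_1,\dots,X_V)$ given that $X_0$ equals the action. Let view $v$ read component $v$ of the state, and let $r_0$ read only the action.

**Calibration and rate** Define

$$\epsilon_S=\mathbb E\,D_{KL}\big[p(\cdot|X_S)\,\|\,r_S(\cdot|X_S)\big],\qquad \epsilon_v=\epsilon_{\{v\}},\qquad \bar\epsilon=\frac1n\sum_v\epsilon_v,\qquad I=I(X;Z).$$

Thus $\epsilon_S$ compares the fusion of the inputs in $S$ with the true conditional law of the complete-view state. Its singleton values are the slacks of the CVIBs:

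$$\mathrm{CVIB}_v=\mathbb E\,D_{KL}[r_{[n]}\|r_v]=I(X;Z|X_v)+\epsilon_v.$$

**The F2C objective** The total correlation $TC(X)$ is the KL divergence of the law of $X$ from the product of its marginals, and $TC(X|Z)$ is its conditional version. Suppose the information terms are finite, and the decoders and the contrastive estimator are exact. Then the F2C objective (Hwang et al., 2023, Eq. (10) and Section B.4) equals

$$\sum_vI(X_v;Z)-I-\bar\epsilon=TC(X)-\Delta,\qquad\text{where}\quad\Delta=TC(X|Z)+\bar\epsilon.$$

So $\Delta$ is the distance to the ceiling $TC(X)$. The chain rule also gives $(n-1)I\le TC(X)+\sum_v\mathrm{CVIB}_v$. The rate is therefore limited by the dependence among the inputs and the CVIB losses.

Logarithms are natural. The terms $C$ and $O(1)$ depend only on $n$ and $d$ unless stated otherwise, and asymptotic statements refer to $\epsilon\to0$.

## 4. Analysis

We first treat missing views (Section 4.1), then the CVIBs alone (Section 4.2) and the full objective (Section 4.3). Finally, we restrict the variances (Section 4.4).

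### 4.1. Calibration under Missing Views

Training penalizes $\epsilon_v$, while the error made when view $v$ goes missing is $\epsilon_{[n]\setminus\{v\}}$. These two index sets are complementary, and that creates the obstruction.

**Theorem 1.** *Let $n\ge2$ and $\emptyset\ne S\subsetneq[n]$.*

*(a) No system has $\epsilon_S=\epsilon_{S^c}=0$.*

*(b) Every system with $\epsilon_S,\epsilon_{S^c}\le\epsilon$ has $I\ge\frac d2\log\log\log\log\frac1\epsilon-C$.*

*(c) Some system has $\epsilon_T\le\epsilon$ for every nonempty $T\subseteq[n]$ and $I\le\frac d2\log\log\log\log\frac1\epsilon+C$.*

*Proof.* Sections A.2, A.3 and B.3 of the supplement prove the three parts. □

The four logarithms have an informal explanation. Calibration asks the latent density to be flat wherever the encoders put mass. Make it flat on a region $K$ standard deviations wide, which costs $d\log K$ nats. A fraction of about $e^{-K^2/2}$ of the mass leaks out. The leak can be repaired to accuracy $\epsilon$ by encoders that are narrower by a power of $\log(1/\epsilon)$, and each use of them costs order $\log\log(1/\epsilon)$ nats. The repair is affordable once $K^2\approx2\log\log\log(1/\epsilon)$. Part (b) shows that no other scheme does better.

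The per-view CVIBs are essential to the obstruction. Suppose $Z|X_0\sim r_0$, each other input is $Z$ plus independent Gaussian noise, and $r_v$ is the normalized *likelihood*, as in a Kalman update. Then $\epsilon_S=0$ for every $S\ni0$. By part (a), this cannot coexist with a tight CVIB for even one view.

### 4.2. Tight CVIBs

For $n=2$, the two singletons are complementary, so Theorem 1 gives the cost of $\bar\epsilon\le\epsilon$. A third encoder changes the answer.

**Theorem 2.**

*(a) For every $n\ge3$ there is a system with $\bar\epsilon=0$, $I<\infty$, $\mathbb E|Z|^2<\infty$, and $\mathbb E\,\sigma_j^{-q}<\infty$ for all $j$ and all $0<q<1$.*

*(b) Every system with $\bar\epsilon=0$ has $n\ge3$, $\mathbb E\,\sigma_j^{-1}=\infty$ for every $j$, and $\epsilon_{[n]\setminus\{v\}}>0$ for every $v$.*

*Proof.* Part (a) is proved in Section D and part (b) in Section C.1. □

Hence a product of exact Gaussian posteriors can be the exact joint posterior under a proper prior, without dividing by that prior. However, every such system becomes miscalibrated when any one view is removed.

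### 4.3. Approaching the Ceiling of the Objective

The full objective also rewards conditional independence of the inputs. This removes the distinction between two and three encoders.

**Theorem 3.** *For $n\ge2$, the infimum of $I$ over systems with $\Delta\le\epsilon$ is $\frac d2\log\log\frac1\epsilon+O(1)$. The upper bound can be achieved with $TC(X|Z)=0$ and $\epsilon_S\le\epsilon$ for every nonempty $S$.*

*Proof.* The two bounds are proved in Sections A.4 and B.2. □

### 4.4. Bounded Variances

The constructions above use a wide range of variances. Limiting that range, for example by clipping log-variances, gives a much larger and fully explicit error floor.

**Theorem 4.** *Let $n\ge2$. Suppose that $s\le\sigma_j\le\kappa s$ almost surely for all $j$, for constants $s>0$ and $\kappa\ge1$. Then*

$$\bar\epsilon\ \ge\ \frac{d}{64\pi e\,\kappa^2}\,e^{-2I/d}.$$

*For fixed $\kappa$, the infimum of $I$ over such systems with $\bar\epsilon\le\epsilon$ is $\frac d2\log\frac1\epsilon+O_{n,d,\kappa}(1)$.*

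*Proof.* This is shown in Section C.2. □

At a fixed rate per coordinate, the slack therefore grows at least linearly in the latent dimension, with a constant independent of the number of views.

## 5. Conclusion

We determined when IVW fusion is compatible with the calibration that CVIBs seek, and found the least rate for approximate compatibility. All CVIBs can be tight once there are three encoders, but a tight CVIB always implies a calibration error when its view is missing. The rate needed to make both errors small is logarithmic when variances lie in a fixed range, and a fourfold iterated logarithm when they are unrestricted.

---

# Supplementary Material

Throughout, $\gamma_t$ is the density of $\mathcal N(0,t)$ and $\|\cdot\|$ is the total variation norm of a measure. We give all constructions for $d=1$. Taking $d$ independent copies multiplies $I$, $\epsilon_S$ and $TC(X|Z)$ by $d$, which gives the general case.

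## A. Lower Bounds

### A.1. Background Lemmas

**Lemma 1.** *Let $P\ll Q$ be probability measures, $\ell=dP/dQ$ and $D=D_{KL}[P\|Q]$.*

*(a) The event $\{\ell\notin[\frac12,2]\}$ has probability at most $12D$ under both $P$ and $Q$.*

*(b) For every event $A$, $D\ge\mathbb E_P[1_A\log\ell]-1$.*

*Proof.* The squared Hellinger distance satisfies $\int(\sqrt\ell-1)^2dQ\le D$. Outside $[\frac12,2]$ we have $(\sqrt\ell-1)^2\ge\max(1,\ell)/12$, which gives (a). Part (b) follows from $\ell\log\ell\ge-1$ on $A^c$. □

For a diagonal Gaussian density $f$ and $K\ge2$, its *$K$-box* $B$ is the set of points within $K$ standard deviations of the mean in every coordinate. If $\xi$ denotes $z$ standardized by $f$, then $|B|f(z)=(2K/\sqrt{2\pi})^de^{-|\xi|^2/2}$. Hence

$$|B|f\ge e^{-dK^2/2}\ \text{ on }B,\qquad \log(|B|f(z))\ge d\log K-d-\tfrac12|\xi|^2\ \text{ for all }z.\tag{2}$$

### A.2. Proof of Theorem 1(a)

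In Sections A.2 and A.3, write $X$ for $X_S$ and $Y$ for $X_{S^c}$. Put $f_x=r_S(\cdot|x)$, $g_y=r_{S^c}(\cdot|y)$ and $c(x,y)=\int f_xg_y$. Then $p(z|x,y)=f_x(z)g_y(z)/c(x,y)$. Consequently $p(z|x)=f_x(z)a(x,z)$ and $p(z|y)=g_y(z)b(y,z)$, where

$$a(x,z)=\mathbb E\Big[\frac{g_Y(z)}{c(x,Y)}\,\Big|\,X=x\Big],\qquad b(y,z)=\mathbb E\Big[\frac{f_X(z)}{c(X,y)}\,\Big|\,Y=y\Big].$$

If both errors vanish, then $a=b=1$ almost everywhere, since Gaussian densities are positive. Integrating $a$ over $z$ gives $\mathbb E[1/c\,|\,X]=\infty$ almost surely. For almost every $z$ we then get the contradiction

$$1=\mathbb E\,b(Y,z)=\mathbb E\big[f_X(z)\,\mathbb E[1/c\,|\,X]\big]=\infty.\qquad\square$$

### A.3. Proof of Theorem 1(b)

We truncate the preceding argument. Set

$$L=\tfrac13\log\log(1/\epsilon),\qquad K^2=\tfrac1d\log L,$$

and let $B_x$ be the $K$-box of $f_x$. It suffices to prove $I\ge d\log K-C$, so we may assume $I\le d\log K$. Define

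$$w(x,z)=\mathbb E\Big[\frac{1\{b(Y,z)\le2\}}{c(x,Y)}\,\Big|\,X=x\Big].$$

For every $z$,

$$\mathbb E[f_X(z)w(X,z)]=\mathbb E\big[b(Y,z)1\{b(Y,z)\le2\}\big]\le2.\tag{3}$$

We will show that $w(X,Z)\ge|B_X|/4$ with high probability.

**Step 1: the two widths are usually comparable.** Let $\sigma_{x,j}$ and $\sigma_{y,j}$ be the standard deviations of $f_x$ and $g_y$. Both are at least the fused value $\sigma_j$. Let $\xi_x$, $\xi_y$ and $\xi$ denote $z$ standardized by $f_x$, $g_y$ and $p(\cdot|x,y)$. Put

$$D_1=\sum_j\log\frac{\sigma_{x,j}}{\sigma_j}+\frac{|\xi_x|^2}2,\qquad D_2=\sum_j\log\frac{\sigma_{y,j}}{\sigma_j}+\frac{|\xi_y|^2}2.$$

All summands are nonnegative. Since $\log(p(z|x,y)/f_x(z))=D_1-|\xi|^2/2$,

$$\mathbb ED_1=I(Y;Z|X)+\epsilon_S+d/2\le C\log K.$$

The same bound holds for $D_2$. By Markov's inequality, the set $G=\{(x,y,z):D_1+D_2\le L\}$ satisfies $P(G^c)\le C(\log K)/L$.

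**Step 2: resampling.** Draw $(X,Z)$ from $P$. Independently of $Z$ given $X$, draw $Z'$ uniformly from $B_X$, and then draw $Y'$ from

$$P(dy|X,Z')=P(dy|X)\frac{g_y(Z')}{c(X,y)\,a(X,Z')}.$$

Let $\mathcal E$ be the event that

$$a(X,Z')\ge\tfrac12,\qquad (X,Y',Z')\in G,\qquad a(X,Z)\le2,\qquad Z\in B_X.$$

By (2), the law of $(X,Z')$ has density at most $e^{dK^2/2}=\sqrt L$ relative to $P(dx)f_x(z')dz'$. So on $\{a(X,Z')\ge\frac12\}$, the law of $(X,Y',Z')$ has density at most $2\sqrt L$ relative to $P$. We bound the four ways of failing in order, using Lemma 1(a) and the Gaussian tail bound:

$$\Pr(\mathcal E^c)\le12\epsilon\sqrt L+2\sqrt L\,P(G^c)+12\epsilon+2de^{-K^2/2}=o(1/\log K).$$

**Step 3: the resampled encoder is calibrated at $Z$.** Relative to the probability measure $P(dx,dy,dz)\,g_y(z')dz'$, the law of $(X,Y',Z,Z')$ has density

$$\frac{a(x,z)\,1_{B_x}(z')}{a(x,z')\,|B_x|\,g_y(z)}.\tag{4}$$

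On $\mathcal E$, membership in $G$ gives $\sigma_{x,j}/\sigma_{y,j}\le e^L$ and $\prod_j\sigma_{y,j}/\sigma_{x,j}\le e^L$. It also places $z'$ within $\sqrt{2L}$ standard deviations of the mean of $g_y$ in each coordinate. Since $z,z'\in B_x$, the point $z$ is within $3Ke^L$ such standard deviations. As $e^{2L}=(\log\frac1\epsilon)^{2/3}$, for small $\epsilon$ we get

$$|B_x|g_y(z)\ge\exp\big(-L-5dK^2e^{2L}\big)\ge4\sqrt\epsilon.$$

Thus (4) is at most $\epsilon^{-1/2}$ on $\mathcal E$. Lemma 1(a) now gives $\Pr(\mathcal E,\ b(Y',Z)>2)\le12\sqrt\epsilon$. Therefore the event

$$\mathcal F=\{a(X,Z')\ge\tfrac12,\ b(Y',Z)\le2\}$$

has probability $1-o(1/\log K)$.

On the other hand, using $1/a(x,z')\le2$ and $\int g_y=1$,

$$\Pr(\mathcal F\,|\,X=x,Z=z)\le\frac2{|B_x|}\iint\frac{1\{b(y,z)\le2\}\,g_y(z')}{c(x,y)}\,dz'\,P(dy|x)=\frac{2w(x,z)}{|B_x|}.$$

The left side is at least $\frac12$ outside an event of probability at most $2\Pr(\mathcal F^c)$. Hence

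$$A=\{w(X,Z)\ge|B_X|/4,\ a(X,Z)\le2\}$$

also has probability $1-o(1/\log K)$.

**Step 4: the rate.** Let $U=p(Z)w(X,Z)/a(X,Z)$. By (3),

$$\mathbb EU=\int p(z)\,\mathbb E[f_X(z)w(X,z)]\,dz\le2.$$

On $A$, inequality (2) gives

$$\log\frac{p(Z|X)}{p(Z)}=\log\big(f_X(Z)w(X,Z)\big)-\log U\ge d\log K-C-\tfrac12|\xi_X|^2-U.$$

Since $a\le2$ on $A$, we have $\mathbb E[1_A|\xi_X|^2]\le2d$. Lemma 1(b) yields

$$I\ge I(X;Z)\ge P(A)\,d\log K-C\ge d\log K-C'.\qquad\square$$

### A.4. The Lower Bound in Theorem 3

From here on, $X$ again denotes all $n$ inputs. Suppose $\Delta\le\epsilon$. Let $Q=p(z)dz\prod_vP(dx_v|z)$, so that $D_{KL}[P\|Q]=TC(X|Z)\le\epsilon$. Put $\ell=dP/dQ$ and $a_v=p(z|x_v)/r_v(z|x_v)$.

Since $P\ll Q$, the law of $X$ has a density $t(x)$ relative to the product of its marginals. With $c(x)=\int\prod_vr_v$, Bayes' rule gives

$$\ell\prod_va_v=\Big(\frac{p(z)}{h(x)}\Big)^{n-1},\qquad\text{where}\quad h=(c/t)^{1/(n-1)}.$$

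Apply Lemma 1(a) to each of the $n+1$ factors. Since $2^{(n+1)/(n-1)}\le8$,

$$P\big(p(Z)/h(X)\notin[\tfrac18,8]\big)\le C\epsilon.$$

Let $K^2=\frac1d\log\frac1\epsilon$, and let $B_X$ be the $K$-box of $r_{[n]}(\cdot|X)$. By (2), the expected fraction of $B_X$ on which $p<h(X)/8$ is at most $C\epsilon e^{dK^2/2}=C\sqrt\epsilon$. Whenever this fraction is at most $\frac12$, the identity $\int p=1$ forces $h(X)|B_X|\le16$.

Thus $p(Z)|B_X|\le128$ with probability at least $1-C\sqrt\epsilon$. On that event, (2) gives

$$\log\frac{p(Z|X)}{p(Z)}\ge d\log K-C-\tfrac12|\xi|^2,$$

where $\xi$ is standard normal. By Lemma 1(b), $I\ge(1-C\sqrt\epsilon)\,d\log K-C\ge\frac d2\log\log\frac1\epsilon-C'$. □

## B. Nearly Calibrated Systems

### B.1. Background Lemmas

In this section each input $x_v$ is itself a Gaussian density on $\mathbb R$, and its encoder outputs that density. For a finite measure $\nu$ on Gaussians, let $F_\nu(z)=\int x(z)\,\nu(dx)$. For a measure $m$ on $n$-tuples of Gaussians, let

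$$P_m(dx,dz)=m(dx)\prod_vx_v(z)\,dz.$$

If $0<\|P_m\|<\infty$, normalizing $P_m$ gives a system, which we call the *system of $m$*.

The first lemma approximates an indicator by Gaussians that shrink near the endpoints, in the manner of a Whitney decomposition.

**Lemma 2.** *For $K\ge1$ and $N\in\{1,2,\dots,\infty\}$, there is a measure $\omega_{K,N}$ on Gaussians $\mathcal N(u,s^2)$ with $u\in[0,1]$ and $2^{-N}\le Ks\le1$ such that*

$$\|\omega_{K,N}\|\le2,\qquad F_{\omega_{K,N}}\le1,\qquad\int\log\frac1{Ks}\,d\omega_{K,N}\le9,$$

$$\|F_{\omega_{K,N}}-1_{[0,1]}\|_1\le3\cdot2^{-N}+2e^{-K^2/2}.$$

*Proof.* Put $s_i=2^{-i}/K$. Start $W_0$ from Lebesgue measure and add independent increments $W_i-W_{i-1}\sim\mathcal N(0,s_{i-1}^2-s_i^2)$. Call the resulting $\sigma$-finite path measure $\lambda$. Every $W_i$, and the limit $W_\infty$, is distributed as Lebesgue measure. Given the path up to time $i$, $W_\infty\sim\mathcal N(W_i,s_i^2)$.

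Let $\tau$ be the first $i\ge1$ with $W_i\in[2^{-i},1-2^{-i}]$. Let $\omega_{K,N}$ be the distribution of $\mathcal N(W_\tau,s_\tau^2)$ on the event $\{\tau\le N,\ \tau<\infty\}$. Then $F_{\omega_{K,N}}$ is the density of $W_\infty$ on that event, so it is at most 1.

Each stopped Gaussian puts mass at most $\min(\frac12,e^{-K^2/2})$ outside $[0,1]$. Hence $\|\omega_{K,N}\|\le2$, and the mass of $F_{\omega_{K,N}}$ outside $[0,1]$ is at most $2e^{-K^2/2}$. For finite $i\ge0$,

$$\lambda(\tau>i,\ W_\infty\in[0,1])\le2\cdot2^{-i}+\lambda(W_i\notin[0,1],\ W_\infty\in[0,1])\le2\cdot2^{-i}+s_i\le3\cdot2^{-i}.$$

Taking $i=N$, or $i\to\infty$, gives the $L^1$ bound. The same display gives $\lambda(i<\tau<\infty)\le6\cdot2^{-i}$. Summing over $i$ bounds the logarithmic integral by $12\log2<9$. □

Call a signed measure on $(x_S,z)$ *calibrated* if it has the form $\alpha(dx_S)\,r_S(z|x_S)dz$ for a finite signed measure $\alpha$. These measures form a linear space. Let $e_S(m)$ be the distance in norm from the $(x_S,z)$-marginal of $P_m$ to this space. Then $e_S$ is a seminorm in $m$, so nearly calibrated systems may be subtracted from one another.

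**Lemma 3.** *Let $M\ge1$ and $\emptyset\ne S\subsetneq[n]$. Let $\Pi$ be a measure on Gaussians of variance at most 1, with $\|\Pi\|\le M$ and $F_\Pi\le M$.*

*(a) Let $0\le\nu\le\Pi$, let $h\in[0,1]$, and let $J$ be an interval. The $(x_S,z)$-marginal of $P_{\nu^{\otimes n}}$ is within $nM^n\|F_\nu-h1_J\|_1$ of the calibrated measure*

$$h^{n-|S|}\,\nu^{\otimes S}(dx_S)\prod_{v\in S}x_v(z)\,dz.$$

*(b) If $0\le m\le\Pi^{\otimes n}$ and $\|P_m\|\ge\frac12$, the system of $m$ has $\epsilon_S\le3M^n\sqrt{e_S(m)}$.*

*(c) For every $K\ge1$, that system has $I\le\log K+\frac12\log n+\sum_v\mathbb E\,\psi_K(X_v)$, where*

$$\psi_K\big(\mathcal N(u,s^2)\big)=\max\Big(0,\log\frac1{Ks}\Big)+\log(2+u^2).$$

*Proof.* (a) With $k=|S|$, the distance is

$$\int F_\nu^k\,|F_\nu^{n-k}-h^{n-k}|\le nM^{n-2}\int F_\nu|F_\nu-h|\le nM^{n-1}\|F_\nu-h1_J\|_1.$$

(b) Let $\Lambda=\Pi^{\otimes S}(dx_S)\prod_{v\in S}x_v(z)dz$, so that $\|\Lambda\|\le M^n$. The $(x_S,z)$-marginal of $P_m$ is $A\,d\Lambda$ for a function $0\le A\le M^n$. Put $\bar A(x_S)=\int A\,r_S\,dz$. Replacing the conditional law of $z$ by $r_S$ is a linear contraction that fixes calibrated measures. Hence $\int|A-\bar A|\,d\Lambda\le2e_S(m)$.

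The function $\eta(t)=t\log t$ has $\int_0^1\eta'^2=1$, so $|\eta(t)-\eta(t')|\le\sqrt{|t-t'|}$ on $[0,1]$. By Cauchy–Schwarz,

$$\|P_m\|\,\epsilon_S=\int A\log\frac A{\bar A}\,d\Lambda=M^n\int\Big[\eta\Big(\frac A{M^n}\Big)-\eta\Big(\frac{\bar A}{M^n}\Big)\Big]d\Lambda\le M^n\sqrt{2e_S(m)}.$$

(c) The rate is at most the expected KL divergence of $\mathcal N(\mu,\sigma^2)$ from the standard Cauchy law. By Jensen's inequality and $\sigma\le1$, this divergence is at most $\log(1/\sigma)+\log(2+\mu^2)$. By (1), $1/\sigma\le\sqrt n\max_v1/\sigma_v$ and $|\mu|\le\max_v|\mu_v|$. □

### B.2. The Upper Bound in Theorem 3

Take $\omega=\omega_{K,\infty}$ and $m=\omega^{\otimes n}$. The inputs are independent given $Z$, and $\|P_m\|=\int F_\omega^n\ge\frac12$ for large $K$. Lemma 3(a,b), with $M=2$, $h=1$ and $J=[0,1]$, gives $\epsilon_S\le Ce^{-K^2/4}$.

Since $F_\omega\le1$, each input's marginal under $P_m$ is at most $\omega$. Lemmas 2 and 3(c) then give $I\le\log K+C$. Choose $K^2=4\log(C/\epsilon)$. □

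### B.3. Proof of Theorem 1(c)

We build a nearly calibrated system on a long interval, then subtract most of its expensive part. Let $R$ be a large integer. Call a quantity *negligible* if it is at most $R^Ce^{-R}$.

**Coarse layer** Put $K=\sqrt{2\log\log R}$ and $N=\lceil\log_2\log R\rceil$. Let $\omega=\omega_{K,N}$ and $F=F_\omega$. By Lemma 2,

$$0\le F\le1,\qquad\|F-1_{[0,1]}\|_1\le\frac5{\log R},\qquad\|F'\|_1\le2K2^N\le R.\tag{5}$$

The mass of $F$ outside $[-R,R]$ is negligible.

**Cells** Partition $[-R,R]$ into $2R^3$ intervals $J$ of length $R^{-2}$, and set $h_J=\inf_J(1-F)$. Let $\nu_J$ be the image of $\omega_{R,2R}$ under the increasing affine map from $[0,1]$ onto the closure of $J$, multiplied by $h_J|J|$. Then $F_{\nu_J}\le1$, the error $\|F_{\nu_J}-h_J1_J\|_1$ is negligible, and

$$\int\psi_K\,d\nu_J\le Ch_J|J|\log R.\tag{6}$$

**Remainder** Let $\varrho=1-F-h_J$ on each $J$, and $\varrho=0$ outside $[-R,R]$. Then $0\le\varrho\le1$ and $\|\varrho\|_1\le R^{-2}\|F'\|_1\le1/R$. The function $\varrho$ has total variation $O(R^3)$. Let $\nu_*$ give weight $\varrho(u)du$ to $\mathcal N(u,e^{-2R})$. Convolution at width $e^{-R}$ changes $\varrho$ in $L^1$ by at most $e^{-R}$ times its total variation, so $\|F_{\nu_*}-\varrho\|_1$ is negligible.

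**The system** Define

$$\Pi=\omega+\nu_*+\sum_J\nu_J,\qquad m=\Pi^{\otimes n}-\sum_J\nu_J^{\otimes n}.$$

Expanding the tensor power shows that $\omega^{\otimes n}\le m\le\Pi^{\otimes n}$. By (5), $\|P_m\|\ge\int F^n\ge\frac12$. Lemma 3 applies with $M=3R^3$.

**Calibration** By construction, $\|F_\Pi-1_{[-R,R]}\|_1$ is negligible. Lemma 3(a) shows that $e_S(\Pi^{\otimes n})$ and all $e_S(\nu_J^{\otimes n})$ are negligible, and hence so is $e_S(m)$. Lemma 3(b) gives $\epsilon_S\le R^Ce^{-R/2}$ for all nonempty proper $S$. Also $\epsilon_{[n]}=0$ by definition.

**Rate** Apply Lemma 3(a) with $S=\{v\}$. The $x_v$-marginal of $P_m$ is within negligible distance of

$$\omega+\nu_*+\sum_J(1-h_J^{n-1})\,\nu_J.$$

On all the Gaussians used, $\psi_K\le CR$. So the approximation error contributes a negligible amount to the integral of $\psi_K$, and $\nu_*$ contributes at most $CR\|\varrho\|_1\le C$. By Lemma 2, $\omega$ contributes at most $C$. By (5) and (6), the cells contribute at most

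$$C\log R\sum_J|J|\,h_J(1-h_J)\le C\log R\int(1-F)(F+\varrho)\le C\log R\,\Big(\frac5{\log R}+\frac1R\Big)\le C'.$$

Lemma 3(c) now gives $I\le\log K+C\le\frac12\log\log\log R+C'$. Take $R=\lceil4\log(1/\epsilon)\rceil$. □

## C. Consequences of Stein's Identity

Stein's identity (Stein, 1981) states that $\mathbb E\phi'(Y)=\mathbb E[(Y-u)\phi(Y)]/s^2$ when $Y\sim\mathcal N(u,s^2)$ and $\phi$ is bounded and Lipschitz.

Fix a coordinate $j$ and a bounded function $\phi$ on $\mathbb R^d$ with bounded partial derivative $\partial_j\phi$. Define

$$W_v=\partial_j\phi(Z)-\frac{Z_j-\mu_{v,j}}{\sigma_{v,j}^2}\,\phi(Z).$$

By (1), $\sum_v(Z_j-\mu_{v,j})/\sigma_{v,j}^2=(Z_j-\mu_j)/\sigma_j^2$. If all $W_v$ are integrable, Stein's identity conditional on $X$ therefore gives

$$\sum_v\mathbb EW_v=(n-1)\,\mathbb E\,\partial_j\phi(Z).\tag{7}$$

### C.1. Proof of Theorem 2(b)

The claims $n\ge3$ and $\epsilon_{[n]\setminus\{v\}}>0$ follow from Theorem 1(a).

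Suppose $\bar\epsilon=0$ and $\mathbb E\sigma_j^{-1}<\infty$. Take $\phi(z)=\arctan z_j$. Since $Z|X_v\sim r_v$ and $\sigma_{v,j}\ge\sigma_j$, each $W_v$ is integrable. Stein's identity conditional on $X_v$ gives $\mathbb EW_v=0$. This contradicts (7), because $\partial_j\phi>0$. □

### C.2. Proof of Theorem 4

**Lower bound** Rescale so that $s=1$, and assume $\bar\epsilon<\infty$. Fix $j$ and let

$$\phi(z)=P(Z_j\le z_j\,|\,Z_{<j}=z_{<j})-\tfrac12.$$

Its derivative $\partial_j\phi=p(z_j|z_{<j})$ is a mixture of Gaussian densities of variance at least 1, so it is at most $\frac12$. Thus $|W_v|\le(1+|\xi|)/2$, where $\xi=(Z_j-\mu_{v,j})/\sigma_{v,j}$.

Let $Q$ draw $(X_v,Z_{<j})$ from $P$ and then draw $Z_j$ from the $j$th factor of $r_v$. Let $\epsilon_{v,j}$ be the KL divergence of the true law of $(X_v,Z_{\le j})$ from $Q$. By the chain rule, $\sum_j\epsilon_{v,j}=\epsilon_v$.

Under $Q$, $\xi$ is standard normal and $W_v$ has mean zero. Symmetrization and convexity give

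$$\mathbb E_Qe^{\lambda W_v}\le\mathbb E_Q\cosh(2\lambda W_v)\le\tfrac12\cosh2\lambda+\tfrac12\mathbb E_Q\cosh(2\lambda\xi)\le e^{2\lambda^2}.$$

We use the Donsker–Varadhan inequality $\mathbb E_Pg\le D_{KL}[P\|Q]+\log\mathbb E_Qe^g$. With $g=|\xi|$, it shows that $W_v$ is $P$-integrable. With $g=\lambda W_v$ and the best $\lambda>0$, it gives $\mathbb E_PW_v\le\sqrt{8\epsilon_{v,j}}$.

Put $\bar\epsilon_j=\frac1n\sum_v\epsilon_{v,j}$. By (7) and concavity,

$$\mathbb E\,p(Z_j|Z_{<j})\le\tfrac n{n-1}\sqrt{8\bar\epsilon_j}\le\sqrt{32\bar\epsilon_j}.$$

Two applications of Jensen's inequality bound the differential entropy:

$$h(Z)\ge-\tfrac12\sum_j\log(32\bar\epsilon_j)\ge\tfrac d2\log\frac d{32\bar\epsilon}.$$

Subtracting $h(Z|X)\le\frac d2\log(2\pi e\kappa^2)$ proves the inequality.

**Upper bound** Let $\nu$ be the law of $\mathcal N(u,1)$ with $u\sim\mathcal N(0,L-1)$, and take the system of $\nu^{\otimes n}$. Then $Z\sim\mathcal N(0,L/n)$ and $\sigma^2=1/n$, so $I=\frac12\log L$.

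Put $\delta=(n-1)/L$. Given one input with mean $u$, the law of $Z$ is $\mathcal N\big(\frac u{1+\delta},\frac1{1+\delta}\big)$. The conditional mean has second moment at most $L/n$. Hence $\epsilon_v\le C\delta^2(1+L)\le C'/L$. Take $L=C'/\epsilon$. □

## D. An Exactly Calibrated System

We prove Theorem 2(a). Each encoder is made calibrated by adding outcomes in which all the other encoders are much narrower. The new encoders then need corrections of their own. For $n\ge3$, the total mass of the corrections is finite.

Put $k=n-1\ge2$ and $\rho_j=\rho_0/(j+1)$, where $\rho_0\le2^{-11}$ is a sufficiently small constant. Inputs will be *labels*. A label records its ancestry, and determines a generation $j\ge0$, a view, and the Gaussian output by that view's encoder. In generation $j$, this Gaussian has standard deviation $s_j=\rho_0^j/j!$. The only label of generation 0 belongs to view 0 and outputs $\mathcal N(0,1)$.

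### D.1. One Block

Let $x$ be a label of generation $j$ and let $u\in\mathbb R$. Put $\rho=\rho_j$ and $\beta=1-\rho/k$. Use the affine coordinate in which $x$ outputs $\mathcal N(0,1)$. Draw $(\zeta,y_1,\dots,y_k,z)$ with density proportional to

$$\gamma_\beta(\zeta-u)\prod_{i=1}^k\gamma_{\rho-\rho^2}(y_i-\zeta)\ \cdot\ \gamma_1(z)\prod_{i=1}^k\gamma_{\rho^2}(z-y_i),\tag{8}$$

and discard $\zeta$. The view of $x$ receives $x$. The $i$th remaining view receives the *child* label $(x,u,i,y_i)$, which has generation $j+1$ and outputs $\mathcal N(y_i,\rho^2)$. Call the resulting law of the inputs and the latent state $B_{x,u}$.

**Lemma 4.** *Under $B_{x,u}$, the following hold.*

*(a) Given all inputs, the latent state follows the IVW fusion of their outputs.*

*(b) The density of $z$ is $\gamma_1(z)\gamma_1(z-u)/\gamma_2(u)$. That is, $z\sim\mathcal N(u/2,1/2)$.*

*(c) Each $y_i$ is Gaussian, with mean at most $|u|$ in absolute value and variance at most 1.*

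*(d) Given only the child with $y_i=y$, the density of $z'=(z-y)/\rho$ is*

$$\gamma_1(z')\,\gamma_T(z'-\theta)/\gamma_{T+1}(\theta),\tag{9}$$

*where $T$ and $\theta$ are determined by that child, $T-1\ge1/(2\rho)$, and $|\theta|\le4(|u|+|y|)$.*

*Proof.* Part (a) is read off from (8).

For (b), integrating out the $y_i$ gives $\gamma_\rho(z-\zeta)^k\propto\gamma_{\rho/k}(z-\zeta)$. Integrating this against $\gamma_\beta(\zeta-u)$ gives $\gamma_1(z-u)$.

For (c), we have

$$\zeta\,|\,z\sim\mathcal N\big(z+\tfrac\rho k(u-z),\ \tfrac{\beta\rho}k\big),\qquad y_i\,|\,\zeta,z\sim\mathcal N\big(z+\rho(\zeta-z),\ \rho^2(1-\rho)\big).$$

So $y_i$ has mean $(1+\rho^2/k)u/2$ and variance at most $\frac12+2\rho^2$.

For (d), integrating out the other children gives a factor proportional to $\gamma_{\rho/(k-1)}(z-\zeta)$. This is where $k\ge2$ is needed. Integrating out $\zeta$ then leaves a function of $z$ proportional to

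$$\gamma_{\rho^2}(z-y)\,\gamma_1(z)\,\gamma_t\big(z-y-\lambda(u-y)\big),\qquad\lambda=\frac{\rho-\rho^2}{\beta+\rho-\rho^2},\quad t=\lambda\beta+\frac\rho{k-1}.$$

This has the form (9) with

$$T=\frac t{(1+t)\rho^2},\qquad\theta=\frac{\lambda(u-y)-ty}{(1+t)\rho}.$$

As $\rho\to0$, we have $\lambda/\rho\to1$ and $t/\rho\to k/(k-1)\in(1,2]$. Both bounds follow for small $\rho_0$. □

### D.2. Completing the Posteriors

For a child $x'$ with parameters $(T,\theta)$, define

$$H_{x'}(u')=\frac{\gamma_{T-1}(0)-\gamma_{T-1}(u'-\theta)}{\gamma_{T+1}(\theta)}\,\gamma_2(u')\ \ge0.$$

Since $\gamma_{T-1}*\gamma_1=\gamma_T$,

$$\frac{\gamma_1(z')\gamma_T(z'-\theta)}{\gamma_{T+1}(\theta)}+\int H_{x'}(u')\,\frac{\gamma_1(z')\gamma_1(z'-u')}{\gamma_2(u')}\,du'=\frac{\gamma_{T-1}(0)}{\gamma_{T+1}(\theta)}\,\gamma_1(z').\tag{10}$$

We now define measures $N_j$ on pairs $(x,u)$ with $x$ of generation $j$. Let $N_0$ pair the root label with $u\sim\gamma_2$. Given $N_j$, put

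$$P_j=\int B_{x,u}\,N_j(dx,du).$$

Let $L_{j+1}$ be the sum of the marginals of the $k$ children under $P_j$, and set

$$N_{j+1}(dx',du')=L_{j+1}(dx')\,H_{x'}(u')\,du'.$$

Section D.3 shows that $\sum_jP_j$ is finite. By Lemma 4(a), its normalization is a system.

A label $x'$ of generation $j+1$ occurs only as a child in $P_j$ and as a parent in $P_{j+1}$. Relative to $L_{j+1}(dx')dz'$, these two contributions are the two terms on the left of (10), by Lemma 4(d,b). The latent state given $x'$ therefore has exactly the law that $x'$ outputs.

The root occurs only in $P_0$. Given the root, the latent density is $\int\gamma_1(z)\gamma_1(z-u)du=\gamma_1(z)$. Hence $\bar\epsilon=0$.

### D.3. Summability

Use $1-e^{-a}\le a$ and $T-1\ge1/(2\rho)$ to obtain

$$H_{x'}(u')\le\sqrt{\frac{T+1}{T-1}}\;e^{\theta^2/(2T+2)}\,\frac{(u'-\theta)^2}{2(T-1)}\,\gamma_2(u')\le2\rho\,e^{\rho\theta^2}(u'-\theta)^2\gamma_2(u').$$

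It follows that

$$\int e^{u'^2/8}H_{x'}(u')\,du'\le C\rho\,(1+\theta^2)\,e^{\rho\theta^2}.\tag{11}$$

By Lemma 4(c,d), there is a standard normal $\xi$ with $|y|\le|u|+|\xi|$ and $\theta^2\le128u^2+32\xi^2$. Since $\rho\le2^{-11}$,

$$\mathbb E_{B_{x,u}}\big[(1+y^2)(1+\theta^2)e^{\rho\theta^2}\big]\le C(1+u^4)e^{u^2/16}\le C'e^{u^2/8}.\tag{12}$$

Let $\mu_x$ be the mean output by $x$ in the original coordinate, and put $\Psi(x,u)=(1+\mu_x^2)e^{u^2/8}$. A child has mean $\mu_{x'}=\mu_x+s_jy$, so $1+\mu_{x'}^2\le2(1+\mu_x^2)(1+y^2)$. Together with (11) and (12), this gives

$$\int\Psi\,dN_{j+1}\le C\rho_j\int\Psi\,dN_j,\qquad\text{hence}\qquad\int\Psi\,dN_j\le C^{j+1}s_j.$$

Since $s_j=\rho_0^j/j!$, the masses $\|P_j\|\le C^{j+1}s_j$ are summable. Lemma 4(b) gives $\mathbb E_{B_{x,u}}Z^2\le C\Psi(x,u)$, so $\mathbb EZ^2<\infty$.

Under $P_j$, the fused standard deviation is at least $s_{j+1}/\sqrt n$. For $0<q<1$,

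$$\mathbb E\,\sigma^{-q}\le\sum_jC^{j+1}s_j\,s_{j+1}^{-q}=\sum_jC^{j+1}s_j^{1-q}\rho_j^{-q}<\infty.$$

Finally, comparison with the standard normal law gives $I\le\mathbb E\log(1/\sigma)+\frac12\mathbb EZ^2<\infty$. □

## E. Note

### E.1. Limits

The lower bounds apply to every environment. The matching constructions choose the data distribution, so a given environment may require a higher rate. In Section D, different views share continuous labels, and so $TC(X)=\infty$. We have not determined whether exact calibration is possible with finite total correlation.

Theorems 1(b) and 3 are asymptotic and do not give useful numerical bounds at ordinary tolerances. Theorem 4 is the explicit bound. All results concern calibration of the latent state and make no claim about the return of a trained policy.
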